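# On the Recovery of Nests When Users Disagree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benson, Kumar, and Tomkins recover the tree of a nested (hierarchical) logit model from violations of the independence of irrelevant alternatives (IIA), assuming that all users follow the same model. We ask what can be recovered when they do not. Each user draws a ranking of $n$ items from an arbitrary distribution, sees one slate of our choosing, and reveals one choice. We call a set of items an *$\eta$-nest* if all but an $\eta$ fraction of users rank it consecutively.

For $\eta\le 1/3$, we give an adaptive algorithm that uses $\tilde O(n/\epsilon^2+\eta n^2)$ choices and returns a tree containing every $\eta$-nest that is separated by a margin $\epsilon$ on triples. This is optimal up to logarithmic factors when $\eta+\epsilon\le 1/3$. If the users are nested logits with a common tree and personal weights, and sibling weights have bounded ratios, then $\tilde O(n)$ choices recover the tree exactly, whatever its depth and degrees.

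Finally, we drop the separation assumption. For $\eta$ bounded below $1/2$ by a constant margin, $\tilde O(n+\eta n^2)$ choices yield a graph with $\tilde O(n)$ edges in which every $\eta$-nest is connected. At $\eta=1/2$ no amount of data suffices: half of the users can nest a pair of items while the population satisfies IIA exactly.

**Keywords:** discrete choice; nested logit; heterogeneous users; clone sets

## 1. INTRODUCTION

We study how to discover, from individual choices, which items are substitutes for one another. The nested logit model records this information in a tree whose subtrees are called *nests*. Benson, Kumar, and Tomkins [2] learn the tree by testing whether a third item changes the relative odds of two others. For a well-separated model on $n$ items, their algorithm uses $O(n^2\log n)$ choices from slates of two or three items, and they prove a quadratic lower bound for their oracle. They close by naming variation among users as the main thing their model leaves out, noting that data often hold only one response per person.

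As an example, suppose a street has one noodle shop and one pizzeria, and a second noodle shop opens. Some diners lean toward noodles and others toward pizza, but each follows a plain multinomial logit. The new shop draws mostly from the first group, so it takes a larger share of the old noodle shop's business than of the pizzeria's. A test of odds reports a nest that no diner has.

We therefore ask: *if users differ, and each is seen only once, can we still find the nests that they share, and how many of them must share a nest?* We allow an arbitrary distribution over rankings. An $\eta$-nest is a set that all but an $\eta$ fraction of users rank consecutively, and different nests may have different dissenters. Every nest of a nested logit in the sense of [2] is a $0$-nest, and it remains one when users have different weights.

Our main tool is a tournament on large random slates, in which an item retires after logarithmically many wins. Suppose users rank two items next to each other. When one of the two wins, the other is on the slate with probability exactly $1/3$, whatever the population. For all but linearly many pairs, the observed frequency is noticeably higher. Thus one short experiment examines all pairs at once.

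Our contributions are as follows. The notation $\tilde O$ hides powers of $\log(n/\delta)$, where $\delta$ is the failure probability.

(i) For any population and $\eta\le 1/2-\gamma$, with $\gamma>0$ fixed, we use $\tilde O(n+\eta n^2)$ choices to build a graph with $\tilde O(n)$ edges in which every $\eta$-nest is connected (Theorem 4.4).

(ii) For any population and $\eta\le 1/3$, we use $\tilde O(n/\epsilon^2+\eta n^2)$ choices to build a tree that contains every $\epsilon$-separated $\eta$-nest, and possibly other sets (Theorem 5.1). If the population follows a tree with a gap on every triple, we recover that tree exactly (Corollary 5.2). For nested logits with bounded sibling weight ratios, this replaces the $O(n^2\log n)$ bound of [2] by $\tilde O(n)$, using larger slates, and lets every user have different weights.

(iii) We show that the number of choices in (i) is optimal up to logarithmic factors, as is the number in (ii) when $\eta+\epsilon\le1/3$ (Theorem 6.2). We also show that (i) is impossible at $\eta=1/2$ (Theorem 6.3).

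## 2. PRELIMINARIES

Throughout, $\mathcal I$ is a set of $n\ge3$ items, $0<\epsilon\le1$, $0<\delta\le1/2$, and $\lambda=\log(n/\delta)$. Our algorithms receive $\eta$, $\delta$ and, where relevant, $\epsilon$ as input.

### 2.1 Populations and queries

A *population* is a probability distribution over rankings of $\mathcal I$, that is, a random utility model. A *query* names a nonempty slate $S\subseteq\mathcal I$. A fresh ranking is drawn, and we observe only its highest item in $S$. We write $P(x\mid S)$ for the probability that this item is $x$. Slates may have any size and may depend on earlier answers.

The *restriction* of a population to $C\subseteq\mathcal I$ deletes the other items from every ranking. Queries to subsets of $C$ are queries to the restriction.

### 2.2 Nested logit

We use the model of [2]. Let $T$ be a rooted tree whose leaves are the items and whose internal nodes have at least two children. We identify each node with the set of items below it, and call these sets the nests of $T$. Each non-root node has a positive weight. Given $S$, a user walks down from the root, choosing among the children that meet $S$ in proportion to their weights. In this hierarchical form of nested logit, the weight of a nest does not depend on which of its items are offered.

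Such a user is a distribution over rankings. Give each non-root node an independent exponential clock whose rate is its weight, order the children of every node by their clocks, and read the leaves from left to right. The first item of $S$ then has the required distribution, and every nest occupies consecutive positions.

### 2.3 Shared nests

A nonempty set $N\subseteq\mathcal I$ is an *$\eta$-nest* of a population if it occupies consecutive positions with probability at least $1-\eta$. In that case, any nonempty intersection $N\cap C$ is an $\eta$-nest of the restriction to $C$. In voting theory, $0$-nests are called clone sets [16].

## 3. WHICH TEST SURVIVES HETEROGENEITY?

### 3.1 Odds and betweenness

We first put numbers on the opening example. Half of the users follow a multinomial logit with weights $(2,2,1)$ on items $1,2,3$, and half use weights $(1,1,2)$. Every pair splits evenly, while the full slate has probabilities $(13/40,13/40,14/40)$. So item 2 lowers the odds of 1 against 3, item 1 lowers the odds of 2 against 3, and item 3 leaves the odds of 1 against 2 unchanged. Even with unlimited data, the oracle of [2] reports the nest $\{1,2\}$.

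Odds fail because they are not linear in the population. We instead use the *betweenness* of three distinct items,
$$b(y;x,z)=\Pr(y\text{ is ranked between }x\text{ and }z).$$
Item $y$ is between $x$ and $z$ precisely when it beats exactly one of them. This gives the following.

**OBSERVATION 3.1.** *In every population,*
$$b(y;x,z)=P(y\mid\{x,y\})+P(y\mid\{y,z\})-2P(y\mid\{x,y,z\}). \tag{1}$$
*If some $\eta$-nest contains $x$ and $z$ but not $y$, then $b(y;x,z)\le\eta$.*

In the example, $b(3;1,2)=3/10$, so $\{1,2\}$ is not a $0$-nest. Equation 1 follows from the classical Block–Marschak identities [3]. Sudano [14] observed that aggregation preserves the indifference of outside items to a category's composition, while it can destroy conditions on odds.

### 3.2 Separation

We use a local and a global notion of separation.

- A set $N$ is *$\epsilon$-separated* if $b(y;x,z)\ge b(z;x,y)+\epsilon$ for all distinct $x,y\in N$ and all $z\notin N$.
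- A population is *$(\eta,\epsilon)$-nested on $T$* if every nest of $T$ is an $\eta$-nest, and $b(y;x,z)\ge\eta+\epsilon$ whenever no nest of $T$ contains $x$ and $z$ but not $y$.

The global condition makes every nest $N$ of $T$ $\epsilon$-separated. Indeed, if $x,y\in N$ and $z\notin N$, then any nest containing $x$ and $z$ contains $N$. Hence $b(y;x,z)\ge\eta+\epsilon\ge b(z;x,y)+\epsilon$.

Nested logit users satisfy the global condition as long as their pairwise choices are not too predictable.

**PROPOSITION 3.2.** *Suppose each user is a nested logit on $T$, with weights drawn from an arbitrary joint distribution. Let $\mu_{xy}$ be the smaller of a user's two choice probabilities on $\{x,y\}$. If $\mathbb E[\mu_{xy}]\ge2\epsilon$ for every pair, then the population is $(0,\epsilon)$-nested on $T$.*

PROOF. Every nest of $T$ is a $0$-nest. Suppose no nest contains $x$ and $z$ but not $y$. By linearity, it suffices to show that a single user has $b(y;x,z)\ge\mu/2$, where $\mu=\mu_{xy}$.

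Suppose some nest contains exactly two of the three items, one of which must be $y$. The order of those two is independent of the side on which the third falls. In both cases $b(y;x,z)$ is a convex combination of $P(x\mid\{x,y\})$ and $P(y\mid\{x,y\})$, so it is at least $\mu$.

Otherwise $x,y,z$ lie in three different children of one node, with weights $u,v,w$. Put $W=u+v+w$ and $t=(u+v)/W$. Then
$$b(y;x,z)=\frac uW\cdot\frac v{v+w}+\frac wW\cdot\frac v{u+v}\ \ge\ t^2\mu(1-\mu)+(1-t)\mu\ \ge\ \mu\Big(\frac{t^2}2+1-t\Big)\ \ge\ \frac\mu2 .\qquad\square$$

If each user's sibling weights are within a factor $R$ of each other, we may take $\epsilon=1/(2R+2)$.

## 4. FINDING CANDIDATE SUBSTITUTES

This section makes no separation assumption. We first find a short list containing all two-item nests when dissent is rare (Section 4.1). We then extend the method to any strict majority (Section 4.2), and reach larger nests by subsampling (Section 4.3).

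### 4.1 A tournament with retirement

Algorithm 1 runs on a set $C$ of $m\ge2$ items. A query is a *contest* of the pair $\{i,j\}$ if both items are active and one of them is chosen. The contest is *joint* if both were on the slate. Every pair has at least $L$ contests, because the first of its members to retire earns $L$ wins while both are active.

**Algorithm 1** Listing candidate two-item nests.

```
function Tournament(items C, threshold L)
    Make every item of C active, with no wins.
    while at least two items are active do
        Put each active item in S by an independent fair coin.
        if S is nonempty then
            Query S and give the chosen item one win.
            Retire that item if it has L wins.
        end if
    end while
    return the pairs with fewer than 0.4 L joint contests
           among their first L contests
end function
```

**PROPOSITION 4.1.** *Let $\eta m\le1/100$ and $L=300\lceil\ln(2m^2/\delta)\rceil$. Algorithm 1 makes at most $mL$ queries. With probability at least $1-\delta$, it returns at most $30m$ pairs, and these include every two-item $\eta$-nest of the restriction to $C$.*

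PROOF. Each query awards one win, and no item gets more than $L$. This bounds the number of queries.

We twice use the following standard fact. Suppose that in each round we reveal part of the randomness, and this part decides whether the round is selected. Suppose also that in a selected round some bit equals 1 with conditional probability $p$, given everything revealed so far. Then the bits of successive selected rounds are independent Bernoulli($p$) variables, where we pad the sequence with fresh ones after the process stops.

*Nests are returned.* Fix an $\eta$-nest $\{i,j\}$ of the restriction. Call a round *good* if its ranking places $i$ and $j$ consecutively within $C$. In a round with both items active, reveal the ranking, the coins of the other items, and whether at least one of $i,j$ is in $S$. This decides whether the round is a good contest. If it is, then $S\cap\{i,j\}$ is equally likely to be $\{i\}$, $\{j\}$, or $\{i,j\}$. So a good contest is joint with probability $1/3$. By Hoeffding's inequality, fewer than $0.38L$ of the first $L$ good contests are joint, except with probability $e^{-L/300}$.

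Given its slate and the past, each query fails to be good with probability at most $1/(100m)$. The number of such queries is therefore dominated by a binomial variable with mean $L/100$. By the Chernoff bound it is less than $0.02L$, except with probability $e^{-L/300}$. Outside these two events, fewer than $0.4L$ of the first $L$ contests are joint, and the pair is returned.

*Few pairs are returned.* For an arbitrary pair, call a contest an *upset* if the winner is the member that this user ranks lower, and *ordinary* otherwise. Whether a round is an ordinary contest is decided by the ranking and the coins of the items ranked at or above the higher member. The lower member's coin is still fair, so an ordinary contest is joint with probability $1/2$. By Hoeffding's inequality, at least $0.4L$ of the first $0.9L$ ordinary contests are joint, except with probability $e^{-L/180}$. If this holds for all pairs, then every returned pair has more than $0.1L$ upsets.

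It remains to count upsets. A query is an upset for exactly as many pairs as there are active items ranked above the winner. All of those items must be absent from the slate. So, given the past and given that the slate is nonempty, their number is at least $t$ with probability at most $2^{-t}$. The total over all queries is thus dominated by the number of tails before the $mL$-th head of a fair coin. This exceeds $3mL$ only if the first $4mL$ tosses contain fewer than $mL$ heads, which has probability at most $e^{-mL/2}$. Otherwise, at most $30m$ pairs have more than $0.1L$ upsets.

The total failure probability is at most $\big(3\binom m2+1\big)e^{-L/300}\le\delta$. □

Retirement is what removes any dependence on popularity. An item that almost never wins on the full slate is examined after the items that dominate it have left.

### 4.2 Nests shared by a majority

For larger $\eta$ we run many small tournaments, which produce a longer list. The next proposition lets us shorten it. Fix $0<\gamma\le1/2$, assume $\eta\le1/2-\gamma$, and put $h=\lceil1/\gamma\rceil$.

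**PROPOSITION 4.2.** *Let $X$ be a set of $2h$ items and let $i\in X$. With $2^{O(h)}\log(1/\delta)$ queries to subsets of $X$, we can find an item $j\in X\setminus\{i\}$ such that, with probability at least $1-\delta$, the pair $\{i,j\}$ is not an $\eta$-nest of the restriction to $X$.*

PROOF. Let $\pi(x)\in\{1,\dots,2h\}$ be the position of $x$ in the restricted ranking. For $j\ne i$, define
$$f(j)=\Pr\big(\pi(i)\le h,\ \pi(j)\ge h+2\big)+\Pr\big(\pi(i)\ge h+1,\ \pi(j)\le h-1\big).$$
The two events are disjoint, and neither occurs when $i$ and $j$ are adjacent. So $f(j)\le\eta$ if $\{i,j\}$ is an $\eta$-nest. On the other hand, every ranking is counted for exactly $h-1$ values of $j$, so
$$\max_j f(j)\ge\frac{h-1}{2h-1}\ge\frac12-\frac\gamma2 .$$

We now show that $f$ is observable. Let $q(D,y)$ be the probability that $D$ is exactly the set of items of $X$ ranked above $y$. For $E\subseteq X\setminus\{y\}$ we have $P(y\mid X\setminus E)=\sum_{D\subseteq E}q(D,y)$. Möbius inversion gives the Block–Marschak formula [3, 10]
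$$q(D,y)=\sum_{E\subseteq D}(-1)^{|D\setminus E|}P(y\mid X\setminus E).$$
The first term of $f(j)$ is the sum of $q(D,y)$ over $|D|=h$, $i\in D$, $j\notin D\cup\{y\}$. The second is the sum over $|D|=h-1$, $j\in D$, $i\notin D\cup\{y\}$.

Thus $f(j)$ is a signed sum of $2^{O(h)}$ choice probabilities. By Hoeffding's inequality, the stated number of queries estimates every $f(j)$ with error less than $\gamma/4$, with probability at least $1-\delta$. The item with the largest estimate then has $f(j)>1/2-\gamma\ge\eta$. □

**PROPOSITION 4.3.** *Let $|C|=m\ge2$ and $\eta\le1/2-\gamma$. There is a procedure that, with probability at least $1-\delta$, makes $2^{O(1/\gamma)}m(1+\eta m)\log(m/\delta)$ queries and returns at most $hm$ pairs, including every two-item $\eta$-nest of the restriction to $C$.*

PROOF. We first build a list of $O(m+\eta m^2)$ pairs that contains all these nests. If $\eta m\le1/100$, we run Algorithm 1 on $C$. If $\eta>1/200$, we list all pairs.

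In the remaining case, split $C$ into blocks of $\lfloor1/(200\eta)\rfloor$ items, with at most one smaller block. There are at least two and at most $1+400\eta m$ blocks. Run Algorithm 1 on the union of every two blocks. These unions satisfy the hypothesis of Proposition 4.1, cover every pair, and have total size at most $400\eta m^2$. The combined output is the required list.

Next, while some item $i$ belongs to at least $2h-1$ listed pairs, apply Proposition 4.2 to $i$ and $2h-1$ of its partners, and delete the pair it finds. No $\eta$-nest is deleted, since it would remain an $\eta$-nest under restriction. There are $O(m+\eta m^2)$ deletions, and at most $hm$ pairs remain. Giving each subroutine call failure probability $\delta/(2m^2)$ completes the proof. □

### 4.3 A sparse substitution graph

A large nest becomes a two-item nest in any subsample that retains exactly two of its members. We arrange this by sampling at geometrically decreasing rates, as in isolation arguments [18].

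**THEOREM 4.4.** *Let $\eta\le1/2-\gamma$. There is an algorithm that, for every population and with probability at least $1-\delta$, makes $2^{O(1/\gamma)}(n+\eta n^2)\lambda^3$ queries and returns a graph on $\mathcal I$ with $O(n\lambda^2/\gamma)$ edges in which every $\eta$-nest induces a connected subgraph.*

PROOF. Let $r=\lceil11\ln(8n^3/\delta)\rceil$. For each $s\in\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$, draw $rs$ independent subsamples, each retaining every item independently with probability $1/s$. There are at most $4rn$ subsamples. Apply Proposition 4.3, with failure probability $\delta/(8rn)$, to each one that has at least two items. The returned pairs are the edges.

By the Chernoff bound, the subsamples have total size at most $2rn\lceil\log_2n\rceil=O(n\lambda^2)$, except with probability $\delta/4$. Each has size at most $n$, so the bounds on edges and queries follow.

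Fix an $\eta$-nest $N$ of size $t\ge2$, and take the scale with $t\le s<2t$. Let $A\subset N$ have size $a$, where $1\le a\le t/2$. A subsample at this scale contains exactly one item of $A$ and exactly one of $N\setminus A$ with probability
$$\frac{a(t-a)}{s^2}\Big(1-\frac1s\Big)^{t-2}\ge\frac a{4es}\ge\frac a{11s}.$$
Those two items form an $\eta$-nest of the restriction, so they become an edge across the cut. The probability that some cut of $N$ has no such subsample is at most
$$\sum_{a\ge1}n^ae^{-ra/11}\le\frac{\delta}{4n^2}.$$

Finally, a ranking has $\binom n2$ consecutive sets of size at least two, and each $\eta$-nest of that size is among them with probability more than $1/2$. So there are fewer than $n^2$ such nests. The total failure probability is at most $\delta/2+\delta/4+\delta/4$. □

## 5. RECOVERING THE TREE

We now turn the graph into a tree. We define a comparison oracle (Section 5.1), use it to merge clusters (Section 5.2), and remove spurious nodes when the population is nested on a tree (Section 5.3).

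### 5.1 A comparison oracle

Let $\mathcal N$ be the family of $\epsilon$-separated $\eta$-nests. It contains $\mathcal I$ and the singletons. Call two sets *compatible* if they are disjoint or one contains the other.

Any two members $N,N'$ of $\mathcal N$ are compatible. Otherwise, choose $x\in N\cap N'$, $y\in N\setminus N'$, and $z\in N'\setminus N$. Separation would make each of $b(y;x,z)$ and $b(z;x,y)$ larger than the other. Thus $\mathcal N$ is a tree in every population.

Let $N(x,y)$ be the smallest member of $\mathcal N$ containing $x$ and $y$. For fixed $x$, these sets are ordered by inclusion. If $N(x,y)\subsetneq N(x,z)$, then $z\notin N(x,y)$, and so $b(y;x,z)\ge b(z;x,y)+\epsilon$.

The first time we need a triple, we estimate its three betweenness values through Equation 1, using $O(\lambda/\epsilon^2)$ queries. By Hoeffding's inequality and a union bound over all triples, every estimate has error less than $\epsilon/2$, except with probability $\delta/2$. On this event, comparing two estimates selects the smaller of $N(x,y)$ and $N(x,z)$. The answer may be arbitrary when the two sets are equal.

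### 5.2 Merging along cycles

Algorithm 2 lets each cluster point to a nearest neighbor in the graph. Since ties are arbitrary, there may be no two clusters that point to each other, so we merge a whole cycle. Cycle contraction with mergeable heaps is borrowed from algorithms for optimum branchings [15].

**Algorithm 2** Building a tree from the substitution graph.

```
function MergeCycles(graph G)
    Start with one cluster for each item.
    while there are at least two clusters do
        Each cluster A, with representative x, holds an edge leaving A
            whose outer endpoint y minimizes N(x, y).
        Let A point to the cluster that contains y.
        Merge the clusters on one directed cycle into a new cluster,
            and make them its children.
    end while
    return the tree of all clusters formed
end function
```

**THEOREM 5.1.** *Let $\eta\le1/3$. There is an algorithm that, for every population and with probability at least $1-\delta$, makes*
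$$O\big(n\lambda^4/\epsilon^2+\eta n^2\lambda^3\big)$$
*queries and returns a tree in which every $\epsilon$-separated $\eta$-nest is a node.*

PROOF. Obtain $G$ from Theorem 4.4 with $\gamma=1/6$ and failure probability $\delta/2$, and run Algorithm 2. Assume that the graph and all estimates are as promised. Since $\mathcal I$ is an $\eta$-nest, $G$ is connected. So every cluster points to another one, and a cycle exists.

We show by induction that every cluster is compatible with every member of $\mathcal N$. This holds for singletons. For a cluster $A\ne\mathcal I$, let $M(A)$ be the smallest member of $\mathcal N$ that strictly contains $A$. If $x\in A$ and $y\notin A$, compatibility forces $N(x,y)\supseteq A$. Hence
$$N(x,y)\text{ is the smallest member of }\mathcal N\text{ containing }A\cup\{y\}. \tag{2}$$
In particular, $N(x,y)\supseteq M(A)$, with equality exactly when $y\in M(A)$.

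Since $M(A)$ is connected in $G$, some edge joins $A$ to $M(A)\setminus A$. So $A$ points to a cluster $B$ that meets $M(A)$. As $B$ is disjoint from $A$ and compatible with $M(A)$, we have $B\subsetneq M(A)$, and therefore $M(B)\subseteq M(A)$. Around a cycle these inclusions are all equalities. Thus the clusters on the cycle share a single value $M$, and their union $U$ lies in $M$.

Now let $N\in\mathcal N$ meet a cluster $A$ on the cycle. Either $N\subseteq A\subseteq U$, or $N\supsetneq A$ and then $N\supseteq M\supseteq U$. So $U$ is compatible with $N$, which completes the induction.

Finally, take $N\in\mathcal N$ with $|N|\ge2$, and let $U$ be the first cluster that contains it. Then $N$ lies in no child of $U$, so the second alternative holds and $N=U$.

**Complexity analysis.** Each cluster keeps its outgoing edges in a binomial heap [19], keyed by $N(x,y)$. Insertion, deletion, melding, and finding a minimum each take $O(\log n)$ comparisons. Arbitrary answers on ties preserve heap order, and edges with the same outer endpoint are compared without a query.

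At a merge, we first delete the edges that become internal and then meld the heaps. By (2), applied to $U$, the remaining keys do not depend on which representative in $U$ is used. Each edge is inserted twice and deleted twice, and there are $O(n)$ other heap operations. Since $G$ has $O(n\lambda^2)$ edges, we make $O(n\lambda^3)$ comparisons, each costing $O(\lambda/\epsilon^2)$ queries. Adding the cost of building $G$ gives the bound. □

### 5.3 Exact recovery

**COROLLARY 5.2.** *Let $\eta\le1/3$. If the population is $(\eta,\epsilon)$-nested on $T$, then $T$ can be recovered exactly, with the query bound and success probability of Theorem 5.1. In particular, $O(n\lambda^4/\epsilon^2)$ queries suffice under the hypothesis of Proposition 3.2.*

PROOF. By Section 3.2, the tree $\hat T$ of Theorem 5.1 contains every nest of $T$. For each internal non-root node $A$ of $\hat T$, choose $x$ and $y$ in different children of $A$, and choose $z$ in the parent of $A$ but outside $A$.

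If $A$ is a nest of $T$, then $b(z;x,y)\le\eta$. If it is not, then every nest of $T$ containing $x$ and $y$ is a proper ancestor of $A$ in $\hat T$, and so contains $z$. In that case $b(z;x,y)\ge\eta+\epsilon$. We keep exactly those nodes whose estimate is below $\eta+\epsilon/2$. This uses fewer than $n$ further triples. □

There is no conflict with the quadratic lower bound of [2], which concerns triples. Our tournaments use slates much larger than that.

## 6. HOW MUCH DISSENT CAN BE TOLERATED?

### 6.1 Matching lower bounds

We use a standard change-of-measure argument.

**LEMMA 6.1.** *Let $P_0,P_1,\dots,P_K$ be populations such that, for every slate $S$,*
$$\sum_{g=1}^K\mathrm{KL}\big(P_0(\cdot\mid S)\,\|\,P_g(\cdot\mid S)\big)\le\kappa .$$
*Suppose an algorithm makes at most $Q$ queries, and $E_1,\dots,E_K$ are events about its output for which $\Pr_g(E_g)-\Pr_0(E_g)$ averages at least $1/3$. Then $Q\ge2K/(9\kappa)$.*

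PROOF. By the chain rule, the $K$ divergences between the laws of the full transcript sum to at most $Q\kappa$. By Pinsker's inequality, the $g$-th is at least $2(\Pr_g(E_g)-\Pr_0(E_g))^2$. By convexity, these lower bounds sum to at least $2K/9$. □

**THEOREM 6.2.** *The following hold for adaptive algorithms with slates of any size.*

*(a) Let $0\le\eta\le1$. Suppose an algorithm always lists at most $\frac13\binom n2$ pairs, and for every population its list contains all two-item $\eta$-nests with probability at least $2/3$. Then it needs $\Omega(n+\eta n^2)$ queries.*

*(b) Let $\eta+\epsilon\le1/3$. Suppose that, for every $T$ and every population that is $(\eta,\epsilon)$-nested on $T$, an algorithm returns a tree containing all nests of $T$ with probability at least $2/3$. Then it needs $\Omega(n/\epsilon^2+\eta n^2)$ queries.*

PROOF. (a) As in [2], we hide one pair in a star. We use the dissenters to conceal the pair from large slates.

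In $P_0$, items get independent uniform scores in $[0,1]$ and are ranked by increasing score. Put $\tau=\eta/2$. The population $P_{ij}$ starts from the same scores. If the scores of $i$ and $j$ both exceed $\tau$, it replaces the score of $j$ by that of $i$ and breaks the tie by a fair coin. A tie has probability $(1-\tau)^2\ge1-\eta$, so $\{i,j\}$ is an $\eta$-nest.

The scores of $i$ and $j$ are each still uniform, and they are independent of the other items' scores. Hence choices are uniform on every slate that does not contain both.

Let $S$ contain both, and put $s=|S|$ and $\rho=(1-\tau)^s$. If some score in $S$ is at most $\tau$, the winner is unchanged and is uniform by symmetry. With the remaining probability $\rho$, the pair acts as one of $s-1$ exchangeable items. Therefore
$$P_{ij}(x\mid S)=\frac{1-\rho}s+\frac\rho{s-1}\cdot\begin{cases}1/2&x\in\{i,j\},\\ 1&\text{otherwise.}\end{cases}$$
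Each of these probabilities is at least $1/(2s)$, and
$$\sum_{x\in S}\Big(P_{ij}(x\mid S)-\frac1s\Big)^2=\frac{\rho^2(s-2)}{2s(s-1)^2}\le\frac{\rho^2}{2s^2}.$$
Bounding KL by the $\chi^2$ divergence, this pair contributes at most $\rho^2/s$. The sum over all pairs is thus at most $s\rho^2\le se^{-\eta s}\le\min\{n,1/\eta\}$.

Let $E_{ij}$ be the event that $\{i,j\}$ is listed. Its probability is at least $2/3$ under $P_{ij}$, and its average probability under $P_0$ is at most $1/3$. Lemma 6.1 with $K=\binom n2$ proves (a).

(b) We first check that the populations above are admissible. In $P_0$ every betweenness value is $1/3$, so $P_0$ is $(\eta,\epsilon)$-nested on the star. In $P_{ij}$, Equation 1 gives the value $1/3$ on every triple that does not contain both $i$ and $j$. On a triple $\{i,j,z\}$ the three values sum to 1, so by symmetry $b(i;j,z)=b(j;i,z)\ge(1-\eta)/2\ge1/3$. Thus $P_{ij}$ is $(\eta,\epsilon)$-nested on the tree whose only nontrivial nest is $\{i,j\}$. A tree has at most $\lfloor n/2\rfloor\le\frac13\binom n2$ two-item nests, so the proof of (a) gives $\Omega(\eta n^2)$.

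For the other term, form $K=\lfloor n/3\rfloor$ groups $\{x_g,y_g,z_g\}$. Place the groups and the leftover items at the leaves of a fixed binary tree, and order the children of each of its nodes by a fair coin. Independently within each group, put $x_g$, $y_g$, or $z_g$ in the middle with respective probabilities
$$\eta+\epsilon,\qquad1-2\eta-\epsilon,\qquad\eta,$$
and order the other two by a fair coin. Call this population $P'_0$.

We have $1-2\eta-\epsilon\ge\eta+\epsilon$. In a triple that is not a group, the two items closer in the tree each have betweenness $1/2$. So $P'_0$ is $(\eta,\epsilon)$-nested on the binary tree extended by the nests $\{x_g,y_g\}$. Let $P'_g$ exchange the roles of $x_g$ and $z_g$ in group $g$ alone.

The group containing the winner has the same distribution in all these populations. Given that it is group $g$, the winner's distribution can differ from that in $P'_0$ only under $P'_g$, and only if the slate contains the whole group. In that case the probabilities $(1-\eta-\epsilon)/2$ and $(1-\eta)/2$ are exchanged. Both are at least $1/3$, so the $\chi^2$ divergence is at most $3\epsilon^2/2$. Weighting by the probability of each group, we may take $\kappa=3\epsilon^2/2$.

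Let $E_g$ be the event that the output contains $\{y_g,z_g\}$. No tree contains both this set and $\{x_g,y_g\}$, so $\Pr_0(E_g)\le1/3$, while $\Pr_g(E_g)\ge2/3$. Lemma 6.1 gives $\Omega(n/\epsilon^2)$. □

### 6.2 Half of the users can be invisible

**THEOREM 6.3.** *For every pair $\{i,j\}$, there is a population in which $\{i,j\}$ is a $\frac12$-nest and $P(x\mid S)=1/|S|$ for all slates $S$ and all $x\in S$. Consequently, suppose an algorithm returns, for every population and with probability at least $2/3$, a graph in which every $\frac12$-nest is connected. Then on uniform choices its graph has at least $\frac23\binom n2$ edges in expectation, however many queries it makes.*

PROOF. Give the other items independent uniform scores, and rank by increasing score. Independently, draw two numbers $u_-\le u_+$ as follows.

- With probability $1/2$, draw $u_-=u_+$ from the density $4\min\{u,1-u\}$ on $[0,1]$.
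- With probability $1/2$, draw $u_-$ from the density $4(1-2u)$ on $[0,1/2]$, and put $u_+=1-u_-$.

A fair coin decides which of $i,j$ receives $u_-$, and that item wins a tie. The pair is adjacent with probability at least $1/2$.

Adding the two cases shows that $u_-$ has density $2(1-u)$ and $u_+$ has density $2u$ on $[0,1]$. Each of $i,j$ therefore has a uniform score, so choices are uniform on slates containing at most one of them. On a slate containing both, only $u_-$ and its owner matter. These have the same joint law as the minimum of two independent uniform scores and its owner. So choices are uniform there too.

All $\binom n2$ of these populations answer queries identically. On uniform choices, the algorithm must therefore include each pair with probability at least $2/3$. □

## 7. OTHER RELATED WORK

Several methods learn the nests of a single choice model. Aboutaleb et al. [1] use mixed-integer programming, and Kovach and Tserenjigmid [12] minimize a measure of IIA violation. Yu, Ma, and Zhao [20] identify the nests of a nested logit in general position from $O(\log n)$ non-adaptive assortments, with finite-sample guarantees and an extension to deeper trees. These works allow nest weights that depend on the slate, but they rely on the aggregate choices having nested logit form or satisfying IIA within nests. Chierichetti et al. [5] learn a multinomial logit on all slates, to constant accuracy, from $O(n\log n)$ choices. We know of no earlier sample bounds for finding nests in an arbitrary population.

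The closest behavioral work is that of Sudano [14]. Given a partition, she characterizes the exact choice probabilities generated by populations that choose a class first and an item second. Clone sets were introduced by Tideman [16], and Elkind et al. [7] describe their tree structure. Sets that are clones for only some voters, which are our $\eta$-nests, have been studied in [6, 9, 11]. Those papers take complete rankings as input. It is well known that choice probabilities do not determine a distribution over rankings [17]. Theorems 4.4 and 6.3 locate the point at which this ambiguity can hide a nest among all pairs.

Tree reconstruction from triples is also well studied. Binary trees need $O(n\log n)$ queries, even with noise [8], and trees of maximum degree $d$ need $\Theta(nd\log_dn)$ [4]. The latter bound is quadratic for large degrees, which is the case our tournament addresses.

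## 8. DISCUSSION AND CONCLUSIONS

We have shown that separated nests shared by all users can be found from nearly linearly many anonymous choices, however much the users otherwise differ. Disagreement about the nests themselves adds a worst-case cost of order $\eta n^2$, up to logarithmic factors. Without separation, a strict majority is exactly what is needed to confine nests to a sparse graph. Benson et al. [2] found data in which IIA held despite apparent competition among items. Theorem 6.3 shows that even exact IIA is consistent with half of the users treating two items as perfect substitutes.

Our results have limits. They are theoretical, they require control over the slates, and they recover nests without the distribution of weights. The quadratic lower bound is over general populations and may not persist if the conforming users are known to be logits with bounded weight ratios. We also treat only nests that users rank consecutively. Softer nests would need further assumptions, since mixtures of plain multinomial logits already approximate any random utility model [13].

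Three questions remain. The first is to determine the logarithmic factors. The second is whether the factor $2^{O(1/\gamma)}$ in Theorem 4.4 can be made polynomial. The third is whether $\tilde O(n)$ choices suffice, with no separation assumption, to find one ordering of the items in which every $0$-nest is consecutive.
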